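# Two auxiliary variables are necessary and sufficient for bounded differences of lattice submodular functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Every function on a finite integer lattice is a difference of two submodular functions, but these may be far larger than their difference. We ask how many auxiliary variables, to be minimised out, keep the decomposition bounded as the lattice is refined. In dimension at least three the answer is exactly two. With $k$ levels per variable, the worst-case overhead is of order $k$ with no auxiliary variable, between $(\log k)^c$ and $\log k$ with one, and constant with two. We also characterise the functions on a continuous box that have such a representation. In particular, every Lipschitz function is the maximum of a submodular function over two of its variables.

## 1 Introduction

A representation $v=f-g$ with $f,g$ submodular is a useful starting point for minimising a general objective. Majorisation-minimisation algorithms based on it were given for set functions in [10, 6], and for the integer lattice by McMeel and Parpas [9]. The latter show that every lattice function has such a representation, and propose treating continuous problems by discretisation, as in [2]. Their additive bounds depend on the size of the decomposition, so it matters whether this size stays bounded as the mesh is refined.

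We will see that it need not, even for $|x_1+x_2-x_3|$. A minimisation problem, however, allows more freedom: it is enough to have $v(x)=\min_w(f-g)(x,w)$ for some auxiliary variables $w$. We ask whether such variables help, and how many are needed.

A *box* is a product $X=\prod_{i=1}^nX_i$ of finite subsets or compact intervals of $\mathbb R$. A function $f$ on $X$ is *submodular* if
$$f(x)+f(y)\ge f(\min(x,y))+f(\max(x,y))$$
for all $x,y$, *supermodular* if $-f$ is submodular, and *modular* if it is a sum of functions of one variable. Write $\Delta_i^{a,b}v(x_{-i})=v(b,x_{-i})-v(a,x_{-i})$ for the marginals of $v$, and $\operatorname{osc}=\sup-\inf$.

**Definition 1.1 (Interaction).** Let $\omega_i(v)$ be the supremum of $\sum_l\operatorname{osc}\Delta_i^{t_{l-1},t_l}v$ over all $t_0<\dots<t_r$ in $X_i$, and let $\omega(v)=\sum_i\omega_i(v)$.

This seminorm vanishes exactly on modular functions. A $1$-Lipschitz function on $\{0,\dots,k\}^n$ has $\omega\le2nk$. For submodular $f$, it is within a factor $n$ of the range of the monotone part of $f$ (Section 2).

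**Definition 1.2 (Cost).** Let $\tau_m(v)$ be the infimum of $\omega(f)+\omega(g)$ over boxes $W\subset\mathbb R^m$ and submodular $f,g$ on $X\times W$ such that
$$v(x)=\min_{w\in W}\,\big(f(x,w)-g(x,w)\big)\qquad\text{for all }x\in X.$$

Submodular functions always have finite interaction. Thus $\tau_m(v)=\infty$ means that no representation exists, even with discontinuous $f$ and $g$.

**Theorem 1.1.**

1. For every function $v$ on a box in $\mathbb R^n$ and every $m\ge2$, we have $\omega(v)\le\tau_m(v)\le O(n^3)\,\omega(v)$. In the upper bound, $f$ may be taken modular.
2. Fix $n\ge3$. The supremum of $\tau_m(v)/\omega(v)$ over non-modular $v$ on $\{0,\dots,k\}^n$ is $\Theta(k)$ for $m=0$. For $m=1$ it is $O(\log k)$ and $\Omega((\log k)^c)$, where $c>0$ is absolute.
3. For $n\ge3$, there is a convex piecewise linear function on $[0,1]^n$ with $\tau_0=\infty$, and a Lipschitz function with $\tau_1=\infty$.

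So the representable functions are exactly those with $\omega(v)<\infty$, and two auxiliary variables achieve everything that any number can.

The closest earlier result is due to Orfanides, Hoheisel and El Halabi [11]. They show that smooth functions on continuous domains are differences of submodular functions, and note that such differences need not be differences of convex functions. Part 3 shows that the reverse inclusion also fails. For set functions on an infinite ground set, Bérczi et al. [3] asked whether bounded variation guarantees a bounded decomposition, and Wang, Wang and Yue [14] showed that it does not. These decompositions use no auxiliary variables. Such variables have been studied for lowering the degree of Boolean objectives [1, 15]. Minimising them out of a single submodular function gives nothing new, since the result is again submodular [13].

Our constructions store information along the crease of a concave function of a sum, as sparse paving matroids do [7]. They combine this with the Huber function and a regularised distance in the style of Whitney and Stein [12]. The lower bound uses metric entropy [8] and a sum over scales in the spirit of Dorronsoro [4].

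### 1.1 Outline

Section 2 relates the interaction to Lipschitz continuity. Section 3 gives constructions with zero, one and two auxiliary variables. Section 4 proves that one is not enough, and Section 5 concludes.

## 2 Preliminaries

The marginals of a submodular $f$ are nonincreasing. Writing $\bot,\top$ for the extreme corners of the box, the sums in Definition 1.1 therefore telescope:
$$\omega(f)=\sum_i\left[\Delta_i^{\bot_i,\top_i}f(\bot_{-i})-\Delta_i^{\bot_i,\top_i}f(\top_{-i})\right].\tag{1}$$
Subtracting the modular function whose marginals are those of $f$ at $\top$ leaves a monotone function. By (1), its range lies between $\omega(f)/n$ and $\omega(f)$.

If $V=f-g$ and $G=f+g$ with $f,g$ submodular, then $\omega(G)=\omega(f)+\omega(g)$. Moreover, on every sub-box the oscillation of a marginal of $V$ is at most that of the same marginal of $G$.

We use two standard facts. Submodularity survives restriction to a sub-box, nondecreasing changes of coordinates and pointwise limits. A function with locally Lipschitz gradient is supermodular if $\partial_i\partial_j\ge0$ almost everywhere for all $i\ne j$.

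### 2.1 A lower bound

**Lemma 2.1.** For all $m$ we have $\omega(v)\le\tau_m(v)$.

*Proof.* Let $v=\min_wV$ with $V=f-g$, and let $w_a,w_b$ be minimisers for $(a,x_{-i})$ and $(b,x_{-i})$. Then
$$\Delta_i^{a,b}V(x_{-i},w_b)\le\Delta_i^{a,b}v(x_{-i})\le\Delta_i^{a,b}V(x_{-i},w_a).$$
Hence $\omega(v)\le\omega(V)\le\omega(f)+\omega(g)$. ∎

### 2.2 A change of variables

Let $v^0$ be the modular function that agrees with $v$ on the $n$ edges of the box through $\bot$.

**Lemma 2.2.** Suppose $\omega(v)<\infty$. There are nondecreasing $\varphi_i:X_i\to[0,\omega_i(v)]$ with $\operatorname{osc}\Delta_i^{a,b}v\le\varphi_i(b)-\varphi_i(a)$ for $a\le b$. There is also a function $u$ on $\mathbb R^n$, $1$-Lipschitz for $\ell_1$ and with $|u|\le\omega(v)$, such that
$$v(x)=v^0(x)+u(\varphi_1(x_1),\dots,\varphi_n(x_n)).$$

*Proof.* Let $\varphi_i(b)$ be the supremum defining $\omega_i(v)$, restricted to $t_r\le b$. The first claim is immediate. The marginals of $v-v^0$ vanish at $\bot_{-i}$, so $|\Delta_i^{a,b}(v-v^0)|\le\varphi_i(b)-\varphi_i(a)$. Thus $v-v^0$ is a $1$-Lipschitz function of the $\varphi_i(x_i)$ that vanishes at $\bot$. Extend it to $\mathbb R^n$ by McShane's theorem and truncate. ∎

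## 3 Three constructions

### 3.1 No auxiliary variable

We first quantify the argument of [9, Lemma 4.3].

**Lemma 3.1.** On $\{0,\dots,k\}^n$ we have $\tau_0(v)\le(4nk+1)\,\omega(v)$.

*Proof.* Take $g(x)=-\sum_{i\ne j}\varphi_i(x_i)x_j$ and $f=v+g$. A mixed unit difference of $v$ in coordinates $i,j$ is at most $\varphi_i(x_i+1)-\varphi_i(x_i)$, so $f$ and $g$ are submodular. Finally, $\omega(g)\le2nk\,\omega(v)$ and $\omega(f)\le\omega(v)+\omega(g)$. ∎

**Example 3.1 (A convex function with no decomposition).** Let $v=|x_1+x_2-x_3|$ on $\{0,\dots,k\}^3$, so that $\omega(v)\le6k$. Follow the monotone path in $(x_2,x_3)$ from $(0,t)$ to $(k-t,k)$ that raises $x_3$ and $x_2$ alternately. The marginal $\Delta_1^{t,t+1}v=\pm1$ changes sign at every step. If $v=f-g$, monotonicity of the marginals gives
$$\operatorname{osc}\Delta_1^{t,t+1}f+\operatorname{osc}\Delta_1^{t,t+1}g\ge4(k-t).$$
Summing over $t$ yields $\tau_0(v)\ge2k(k+1)$. After rescaling, the same function on $[0,1]^3$ has $\tau_0\ge2(k+1)$ for every $k$, so $\tau_0=\infty$.

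### 3.2 One auxiliary variable

For $\rho\ge0$, define the Huber function
$$H(s,\rho)=\begin{cases}s^2/(2\rho)+\rho/2,&|s|<\rho,\\ |s|,&|s|\ge\rho.\end{cases}$$
It is continuous, and $H(s,\rho)\ge\rho/2$.

**Lemma 3.2.** For fixed $n$, on $\{0,\dots,k\}^n$ with $k\ge2$ we have $\tau_1(v)=O(\log k)\,\omega(v)$.

*Proof.* Scale so that $\omega(v)=1$, and put $z_i=\varphi_i(x_i)+x_i/k$. The lattice becomes a $1/k$-separated subset of $[0,2]^n$. As in Lemma 2.2, $v-v^0$ extends to a bounded $1$-Lipschitz function of $z$.

Mollify this function at the scales $\delta_j=2^{-j}$, for $0\le j\le\lceil\log_2k\rceil$. Let $d_0$ be the coarsest mollification, and let the other $d_j$ be the successive differences. The error left at the lattice points is $O(1/k)$, and we correct it with one further term made of disjoint bumps at the next scale. On the lattice we then have $v-v^0=\sum_jd_j(z)$, with $O(\log k)$ smooth terms satisfying
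$$|d_j|=O(\delta_j),\qquad|\nabla d_j|=O(1),\qquad|\nabla^2d_j|=O(1/\delta_j).$$

Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. With $w\in[-2n,0]$ and $s=w+\sum_iz_i$, set
$$V_j(z,w)=d_j(z)\chi(s/\delta_j)+\Lambda\big(H(s,\delta_j)-\delta_j/2+|s|\big).$$
The first term has second derivatives $O(1/\delta_j)$ and vanishes for $|s|\ge\delta_j$. On $|s|<\delta_j$, every second derivative of $H(s,\delta_j)$ equals $1/\delta_j$. Also $|s|$ is supermodular. So $V_j$ is supermodular for a large constant $\Lambda$.

The first term differs from $d_j(z)$ by $O(|s|)$, so for large $\Lambda$ we also have $V_j\ge d_j(z)$, with equality at $s=0$. Each $V_j$ is $O(1)$-Lipschitz. Take $f=v^0$ and $g=-\sum_jV_j$. ∎

### 3.3 Two auxiliary variables

The logarithm arose because every scale is active at every point. We remove it by using a second variable $t$ to guess the value of $u$. A wrong guess can then be penalised at a single scale, namely the size of the error.

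**Lemma 3.3.** Let $h$ be $1$-Lipschitz for $\ell_1$ on $\mathbb R^d$. There is a function $\rho\ge0$ that vanishes where $h\le0$ and satisfies $\rho\ge\Omega(d^{-3})h$ elsewhere, such that
$$(y,w)\mapsto H\Big(w+\sum_iy_i,\ \rho(y)\Big)$$
is supermodular and $5/4$-Lipschitz for $\ell_1$.

*Proof.* For each $\delta\in2^{\mathbb Z}$ and $l\in\{0,\dots,d\}$, tile $\mathbb R^d$ by cubes of side $\delta$, shifted by $l\delta/(d+1)$ in every coordinate. Give each cube $Q$ a smooth product bump $\zeta_Q$ with values in $[0,1]$, supported in its interior. We take $\zeta_Q=1$ at distance at least $\delta/(2d+2)$ from the boundary, with each factor of slope $O(d/\delta)$.

Select $Q$ if the value of $h$ at its centre lies in $[d\delta,4d\delta]$. Writing $\delta_Q$ for the side of $Q$, put
$$\rho=\kappa\sum_{Q\text{ selected}}\delta_Q\zeta_Q.$$
On a selected cube we have $d\delta/2\le h\le9d\delta/2$. So $\rho=0$ where $h\le0$, and at any other point at most four scales, and hence $4(d+1)$ cubes, contribute. This gives
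$$\rho=O(\kappa h),\qquad|\partial_i\rho|=O(\kappa d^2),\qquad|\partial_i\partial_j\rho|=O(\kappa d^4/h)\quad(i\ne j).$$
Taking $\kappa$ to be a small constant times $d^{-2}$, we obtain $|\partial_i\rho|\le1/2$ and $\rho|\partial_i\partial_j\rho|\le1/4$.

If $h(y)>0$, choose $\delta$ with $3d\delta/2\le h(y)\le3d\delta$. Every cube of that side containing $y$ is selected. Each coordinate of $y$ is closer than $\delta/(2d+2)$ to a boundary for at most one shift, so one of these $d+1$ cubes has $\zeta_Q(y)=1$. Thus $\rho(y)\ge\kappa h(y)/(3d)$.

To check supermodularity, keep only the scales $\delta\ge\delta_0$. The sum is then smooth, obeys the same upper bounds, and has bounded mixed derivatives. After adding a small enough positive constant, we have $\rho>0$ and $\rho|\partial_i\partial_j\rho|\le1/2$.

Let $s=w+\sum_iy_i$ and $\theta=s/\rho$. The function $H(s,\rho)$ now has locally Lipschitz gradient, and its second derivatives vanish where $|s|>\rho$. Where $|s|<\rho$, for any two distinct coordinates (possibly including $w$),
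$$\partial_iH=\theta+\tfrac12(1-\theta^2)\partial_i\rho,$$
$$\partial_i\partial_jH=\frac{(1-\theta\,\partial_i\rho)(1-\theta\,\partial_j\rho)}{\rho}+\frac{1-\theta^2}{2}\,\partial_i\partial_j\rho\ \ge\ \frac1{4\rho}-\frac1{4\rho}=0.$$
Let the added constant, and then $\delta_0$, tend to zero. ∎

*Proof of Theorem 1.1, part 1.* The lower bound is Lemma 2.1. For the upper bound, suppose $\omega=\omega(v)$ is finite and put $z_i=\varphi_i(x_i)$. Apply Lemma 3.3 to $h(z,t)=u(z)-t$, with $d=n+1$. Choose $\Lambda=O(n^3)$ so that $\Lambda\rho/2\ge\max(h,0)$. For $t\in[-\omega,\omega]$ and $w\in[-2\omega,\omega]$, define
$$f=v^0(x)+t,\qquad g=-\Lambda H\Big(w+t+\sum_iz_i,\ \rho(z,t)\Big).$$
Then $f$ is modular, $g$ is submodular, and
$$f-g\ge v^0(x)+t+\max(u(z)-t,0)\ge v(x).$$
Equality holds at $t=u(z)$ and $w=-t-\sum_iz_i$. The ranges of $z_1,\dots,z_n,t,w$ have total length at most $6\omega$, so $\omega(g)\le15\Lambda\omega$. Any further auxiliary variables can be given a single value. ∎

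If $v$ is $1$-Lipschitz on $[0,1]^n$, we can skip Lemma 2.2 and let $u$ be $v$ composed with projection onto the cube, with $t$ and $w$ ranging over suitable intervals. One value of $g$ then needs only $O(n)$ values of $v$. Since $g-f$ is submodular, this reduces Lipschitz minimisation exactly to submodular maximisation in two more dimensions.

## 4 Theoretical Analysis

We now show that one auxiliary variable is not enough. All implied constants in this section are absolute.

**Theorem 4.1.** For every sufficiently large integer $C$ there are $N\le\exp(C^{O(1)})$ and an $O(1)$-Lipschitz function $v$ on $\{0,\dots,N-1\}^3$ with $\tau_1(v)\ge CN$.

The function will be rough in two ways. Noise at the finest scale forces many near-minimisers of $f-g$ to lie on a crease. At one of $J$ coarser scales, $f-g$ is then modular on either side of the crease, up to a relative error of order $1/J$. This makes $v$ locally a superposition of a few functions of one variable. A Lipschitz function, however, can have roughness $J^{-1/2}$ at all $J$ scales.

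We fix the parameters in the following order. Let $K$ be the least power of two above $c_1C^3$, for a large constant $c_1$, and put
$$B=12800\,CK^4,\qquad\gamma=(2000BC)^{-3},\qquad q=\lceil100/\gamma\rceil.$$
Let $Z$ be the least power of two above $C^{c_2}$, for a large constant $c_2$, and put
$$R=Z^3,\quad J=Z^{10},\quad\eta=J^{-1/2},\quad L_j=Z^{30j},\quad\delta_j=L_j/R,\quad N=L_J.$$
Finally, let $N'$ be the least power of two with $N'\ge102\,CN$.

### 4.1 Counting representations

Let $V=f-g$ and $G=f+g$, where $f,g$ are submodular on $\{0,\dots,N'-1\}^4$. Extend them to $\mathbb Z^4$ by projection onto this cube. The fourth coordinate is $w$. Write
$$m_{i,t}=\Delta_i^{t,t+1}G,\qquad e_i(t)=\operatorname{osc}m_{i,t}.$$
Call $V$ *admissible* if $\sum_{i,t}e_i(t)\le CN$, all $e_4(t)\le1$, and $|V|\le N'^2$.

**Lemma 4.1.** If $|v|=O(N)$ and $\tau_1(v)<CN$, then some admissible $V$ satisfies $v\le\min_wV\le v+1/100$ on $\{0,\dots,N-1\}^3$.

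*Proof.* Take a representation with $\omega(G)\le CN$, and restrict $W$ to a finite set of minimisers. Let $\varphi_4$ be given by Lemma 2.2 for $G$. Group the values of $w$ by $\lfloor100\varphi_4(w)\rfloor$, and keep from each group one that minimises $V(0,w)$. At most $100CN+1$ values remain, and each minimum rises by at most $1/100$.

Next delete the values with $V(0,w)>\min V(0,\cdot)+CN$, which are never minimisers. Now $0\le V-\min_wV\le3CN$, so $|V|=O(CN)$.

Finally, split each step of $w$ with $e_4>1$ into $\lceil e_4\rceil$ equal steps, interpolating $f$ and $g$ linearly. This adds at most $CN$ values and preserves submodularity, the minima and (1). Relabel the values of $w$ as consecutive integers and extend by projection. ∎

**Lemma 4.2.** Fix $\epsilon=1/1500$. The restrictions of admissible functions to a coordinate hyperplane can be approximated within $\epsilon$, uniformly, by a family of size $\exp(O(N'^2))$.

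*Proof.* We encode such a function $V$ on $\{0,\dots,N'-1\}^3$. For a dyadic cube $Q$, let $\omega_Q$ be the interaction of $G|_Q$ and let $S_Q=(V|_Q)^0$. Lemma 2.2 gives $|V-S_Q|\le\omega_Q$ on $Q$.

The cubes of side $2^r$ that contain a given step of coordinate $i$ lie on fewer than $2N'/2^r$ diagonals. Along each diagonal, the oscillations of the corresponding marginal telescope. Hence
$$\sum_{Q\text{ of side }2^r}\omega_Q\le2N'^2\,2^{-r}.\tag{2}$$

Put $\epsilon_r=2^{-r/2}\epsilon/20$. Starting from the whole cube, split a cube of side $2^r$ whenever $\omega_Q>\epsilon_r$. For a child $Q'$, the difference $S_{Q'}-S_Q$ is a constant of size at most $\omega_Q$ plus three functions of one variable. Each of these starts at zero and has variation at most $\omega_Q$, so it is within $\epsilon_r$ of a step function with at most $\omega_Q/\epsilon_r$ jumps of size $\pm\epsilon_r$.

Recording these terms to accuracy $\epsilon_r$ for all eight children, and noting which children are split, takes $O((r+1)\omega_Q/\epsilon_r)$ bits. By (2), the total is
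$$O(N'^2)\sum_r(r+1)2^{-r/2}=O(N'^2).$$
Recording $S_Q$ for the whole cube to accuracy $\epsilon/4$ takes another $O(N'\log N')$ bits. The error at any point is at most $\epsilon/4+4\sum_{r\ge1}\epsilon_r+\epsilon/20<\epsilon$. ∎

Let $\Pi_i$ interpolate linearly in coordinate $i$ between consecutive multiples of $K$, and put
$$T=\prod_{i=1}^4(I-\Pi_i).$$
The value $TV(p)$ is a convex combination of signed fourfold mixed differences of $V$, taken between $p$ and the corners of its $K$-cube. Each is a signed sum of four twofold differences involving $w$. Since $e_4\le1$, we get $|TV|\le4K$.

The function $V-TV$ is a signed sum of $15$ convex combinations of values of $V$ on the hyperplanes $y_i\in K\mathbb Z$. There are $O(N'/K)$ of these to consider. Lemma 4.2 and the choice of $K$ therefore give a family $\mathcal H$ with
$$\log|\mathcal H|=O(N'^3/K),\qquad\log|\mathcal H|\le N^3/100,\tag{3}$$
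such that, for every admissible $V$, the function $\min_w(V-TV)$ is uniformly within $1/100$ of a member of $\mathcal H$.

### 4.2 The hard function

**Lemma 4.3.** There is a labelling $\ell:\{0,\dots,R-1\}^3\to\{1,\dots,q\}$ that is not within $1/10$, on any set of at least $\gamma R^3$ points, of a function
$$\sum_{i=1}^3\alpha_i(a_i)+\Psi\Big(\sum_{i=1}^3\beta_i(a_i)\Big).\tag{4}$$
Here $\alpha_i,\beta_i$ are arbitrary, and $\Psi$ is $1$-Lipschitz and constant on each side of $[0,qZ^8]$.

*Proof.* Assume $\Psi(0)=0$. Round the argument and the value of $\Psi$ down to multiples of $1/10$. This changes (4) by less than $1/5$, and leaves $\exp(O(qZ^8))$ choices of $\Psi$.

The rounded arguments, clamped to $[0,qZ^8]$, are determined by the position of $(\beta_i)\in\mathbb R^{3R}$ relative to $O(qZ^8R^3)$ hyperplanes. Given these, the labels nearest to the rounded function are determined by the position of $(\alpha_i)$ relative to $O(qR^3)$ hyperplanes. An arrangement of $M$ hyperplanes in $\mathbb R^{3R}$ has $O(M)^{3R}$ faces. So only $\exp(O(qZ^8))$ labellings arise in this way, and one of them is correct wherever (4) is within $1/10$ of $\ell$.

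A uniformly random $\ell$ agrees with a fixed labelling on $\gamma R^3$ points with probability at most
$$\big(3/(\gamma q)\big)^{\gamma R^3}\le\exp(-\gamma Z^9).$$
Since $Z$ is much larger than $q/\gamma$, a union bound finishes the proof. ∎

Fix a smooth bump $\zeta$ supported in $(0,1)^3$ and equal to $1$ on $[0.001,0.999]^3$. Define
$$u(y)=\sum_{a\in\mathbb Z^3}\frac{\ell(a\bmod R)}q\,\zeta(y-a),\qquad v_0(x)=\sum_{j=1}^J\eta\,\delta_j\,u(x/\delta_j).$$
For $j<j'$, the field $\nabla u(x/\delta_j)$ has mean zero on each $\delta_j$-cell, while $\nabla u(x/\delta_{j'})$ varies there by $O(\delta_j/\delta_{j'})$. Hence the mean of $|\nabla v_0|^2$ on $[0,N]^3$ is $O(\eta^2J)=O(1)$. Also $|v_0|=O(N)$.

We apply Lipschitz truncation [5, Section 6.6.3]: a smooth function on the unit cube with $W^{1,2}$ norm $O(1)$ agrees with an $O(1)$-Lipschitz function outside a set of measure $1/100$. Rescaling and averaging over shifts gives $\theta\in[0,1)^3$ and an $O(1)$-Lipschitz $v_1$ on $\{0,\dots,N-1\}^3$ such that
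$$v_1(x)=v_0(x+\theta)\quad\text{for at least }99\%\text{ of the points }x.\tag{5}$$

Let $v=v_1+\xi$, where the $\xi(x)$ are independent fair bits. By Hoeffding's inequality, a fixed $h\in\mathcal H$ satisfies $|v-h|\ge1/2$ at fewer than $0.4N^3$ points with probability at most $\exp(-N^3/50)$. By (3), we can fix $\xi$ so that this happens for no $h\in\mathcal H$.

The function $v$ is $O(1)$-Lipschitz and $|v|=O(N)$. Suppose, for a contradiction, that $\tau_1(v)<CN$, and take $V$ from Lemma 4.1.

### 4.3 Near-minimisers lie on a crease

An *$i$-plane*, for $i\le3$, is obtained by letting only $x_i$ and $w$ vary.

**Lemma 4.4.** There is a set $P$ of at least $0.39N^3$ points $p=(x,w)$, with distinct $x\in\{0,\dots,N-1\}^3$, such that
$$v(x)\le V(p)\le v(x)+5K.\tag{6}$$
In each $i$-plane, $P$ is a union of at most $B$ antichains.

*Proof.* For at least $0.4N^3$ points $x$, the minima over $w$ of $V$ and of $V-TV$ differ by more than $1/4$. Choose $w$ to minimise whichever has the smaller minimum. Then $|TV(p)|>1/4$, and (6) follows from $|TV|\le4K$.

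Discard $p$ if, for some $j\le3$, the sum of $e_j$ over the $K$-interval containing $x_j$ exceeds $100CK$. This removes at most $N^3/100$ points.

Consider a chain of $b$ remaining points in an $i$-plane. Pick $j\le3$ with $j\ne i$, and let $[a,a+K]$ be the $K$-interval of the fixed coordinate $x_j$. The function $U=\Delta_j^{a,a+K}G$ is nonincreasing, with oscillation at most $100CK$.

The chain meets at least $b/K$ of the $K$-cubes. So for some $r\in\{i,4\}$ it meets at least $b/(2K)$ different $K$-intervals of coordinate $r$. Choose one cube met by the chain for each of these intervals.

Each chosen cube contains a fourfold difference of $V$ of size at least $1/4$, and hence a twofold difference in coordinates $j,r$ of size at least $1/16$. The corresponding difference of $G$ is at least as large in absolute value, and can only grow when the rectangle is enlarged. Thus $U$ drops by at least $1/16$ along a segment that crosses the cube in direction $r$.

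Relative to its cube, the segment has at most $(K+1)^2$ possible positions. Segments in the same position lie on a common monotone path, so their drops add. Therefore
$$\frac{b}{32K(K+1)^2}\le100CK,$$
and $b\le B$. Mirsky's theorem now gives the antichains. ∎

### 4.4 A good scale

The following quantities measure the interaction just above and just below $p$:
$$E^+(p,L)=\sum_{i=1}^3\sum_{t=p_i}^{p_i+L-1}\big[m_{i,t}(p_{-i})-m_{i,t}(p_{-i}+L\mathbf 1)\big],$$
$$E^-(p,L)=\sum_{i=1}^3\sum_{t=p_i-L}^{p_i-1}\big[m_{i,t}(p_{-i}-L\mathbf 1)-m_{i,t}(p_{-i})\big].$$
The point of the next bound is that it does not grow with the number of scales.

**Lemma 4.5.** We have
$$\sum_{j=1}^J\sum_{p\in P}\frac{E^+(p,L_j)+E^-(p,L_j)}{L_j}\le10\,BCN^2N'.$$

*Proof.* By symmetry it suffices to treat the terms of $E^+$ with $i=1$ and a fixed $t$, and to bound their contribution by $5BNN'e_1(t)$. Up to a constant, $m_{1,t}$ is an integral of indicators of down-sets, with total weight $e_1(t)$. So we may replace it by one such indicator and prove the bound $5BNN'$.

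Write $x'=(x_2,x_3)$. Let $\lambda(x')$ be the largest $w\in[0,N'-1]$ with $(x',w)$ in the down-set, or $-1$ if there is none. Put
$$D(x',L)=\lambda(x')-\lambda(x'+L\mathbf 1)\ge0.$$
Telescoping along the diagonals gives $\sum_{x'}D(x',L)\le2NLN'$. Hence at most $2NN'/J$ points $x'$ have $D(x',L)>JL$.

Fix $x'$ and one of the antichains in its $1$-plane. Use the coordinates $a=t-x_1$ and $b=\lambda(x')-w$. A point contributes at scale $L$ only if
$$0\le a<L,\qquad0\le b<L+D(x',L).$$
Let $n_L\le L$ be the number of contributing points. If the antichain meets the quadrant $a,b\ge0$, let $r-1$ be the least value of $\max(a,b)$ on it there. Every other point of the antichain in the quadrant has a smaller $a$ or a smaller $b$ than a point attaining this value. The points have distinct $a$ and distinct $b$, so $n_L\le2r$. Also $n_L=0$ unless $r\le L+D(x',L)$. It follows that
$$\frac{n_L}L\le\mathbf 1\Big[\frac r{2J}\le L\le Jr\Big]+\frac2J+\mathbf 1\big[D(x',L)>JL\big].$$
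Consecutive scales have ratio greater than $2J^2$, so the first indicator is nonzero for at most one of them. Summing over scales, antichains and $x'$ gives at most $B(3N^2+2NN')\le5BNN'$. ∎

By Lemma 4.5 and Markov's inequality, there is a scale $L=L_j$ at which all but $N^3/10$ points of $P$ satisfy
$$E^+(p,L)+E^-(p,L)\le20400\,BC^2L/J\le\varepsilon:=LZ^{-9}.\tag{7}$$
Write $\delta=\delta_j$. Call $p=(x,w)\in P$ *good* if it satisfies (5) and (7), and the fractional part of $(x+\theta)/\delta$ lies in $[0.001,0.999]^3$. At least $N^3/4$ points are good.

For a dyadic cube $Q\subset\mathbb Z^4$ of side $L$, let $X_Q$ be the set of $x$ whose good point lies in $Q$.

**Lemma 4.6.** Some $Q$ has $|X_Q|\ge\gamma L^3$.

*Proof.* Let $\pi_i$ forget the coordinate $x_i$. An antichain in an $i$-plane meets at most $2N'/L$ cubes, so
$$\sum_Q\sum_{i=1}^3|\pi_iX_Q|\le6BN^2N'/L.$$
Since $\sum_Q|X_Q|\ge N^3/4$, some nonempty $X_Q$ has
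$$\frac13\sum_i|\pi_iX_Q|\le\frac{8BN'}{NL}|X_Q|\le\frac{2000BC}L|X_Q|.$$
The Loomis–Whitney inequality $|X_Q|^2\le\prod_i|\pi_iX_Q|$ shows that the left side is at least $|X_Q|^{2/3}$. ∎

### 4.5 The contradiction

*Proof of Theorem 4.1.* Take $Q$ from Lemma 4.6, with extreme corners $y^-$ and $y^+$. For a function $F$, let
$$S_F^\pm(y)=F(y^\pm)+\sum_{i=1}^4\big[F(y_i,y^\pm_{-i})-F(y^\pm)\big].$$
For submodular $F$, these are modular upper bounds on $Q$. Moving from $p\in Q$ to $y^+$ one coordinate at a time gives
$$S_G^+(p)-G(p)=\sum_{i=1}^4\sum_{t=p_i}^{y_i^+-1}\big[m_{i,t}(y^+_{<i},p_{>i})-m_{i,t}(y^+_{-i})\big].$$
The term $i=4$ vanishes, so this is at most $E^+(p,L)$. Symmetrically, $S_G^-(p)-G(p)\le E^-(p,L)$. At a good point of $Q$ we therefore have
$$|S_V^+(p)-V(p)|\le\varepsilon,\qquad|S_G^+(p)-S_G^-(p)|\le\varepsilon.\tag{8}$$

Write
$$S_V^+=\sum_{i=1}^3\alpha_i(x_i)+\alpha_4(w),\qquad S_G^+-S_G^-=\sum_{i=1}^3\beta_i(x_i)-\beta_4(w),$$
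with $\beta_4(y_4^-)=0$. Each increment of $\beta_4$ is the oscillation on $Q$ of the corresponding $m_{4,t}$. Thus $0\le\beta_4\le L$, and for $(x,w),(x,w')\in Q$,
$$V(x,w')-V(x,w)\le\alpha_4(w')-\alpha_4(w)+|\beta_4(w')-\beta_4(w)|.$$
If $(x,w)$ is good, the left side is at least $-5K$ by (6). For $z\in[0,L]$, define
$$\Psi(z)=\min_{y_4^-\le w'\le y_4^+}\big(\alpha_4(w')+|z-\beta_4(w')|\big),$$
and extend $\Psi$ by constants. It is $1$-Lipschitz, and $|\Psi(\beta_4(w))-\alpha_4(w)|\le5K$ at good points. Since $K\le\varepsilon$, combining this with (6) and (8) gives
$$v(x)=\sum_{i=1}^3\alpha_i(x_i)+\Psi\Big(\sum_{i=1}^3\beta_i(x_i)\Big)+O(\varepsilon)\qquad(x\in X_Q).\tag{9}$$

Now compare with the definition of $v$. The terms of $v_0$ coarser than scale $j$ are affine on $Q$ up to an error $O(L^2/\delta_{j+1})=O(\varepsilon)$, so they can be absorbed into the $\alpha_i$. The finer terms and $\xi$ are $O(\varepsilon)$. At $x\in X_Q$, the term of scale $j$ equals $\sigma\ell(a)$, where $a$ indexes the $\delta$-cell of $x$ and
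$$\sigma=\eta\delta/q=L/(qZ^8).$$

In each of the three coordinates, choose one integer uniformly and independently from each of the $R$ intervals of length $\delta$. On average, the resulting grid contains $|X_Q|/\delta^3\ge\gamma R^3$ points of $X_Q$. Fix a grid that contains at least this many, and divide (9) by $\sigma$, rescaling the $\beta_i$ and $\Psi$ accordingly. This expresses $\ell$ in the form (4) on at least $\gamma R^3$ points, with error
$$O(\varepsilon/\sigma)=O(q/Z)<1/10,$$
contradicting Lemma 4.3. Finally, $\log N=30J\log Z=C^{O(1)}$. ∎

*Proof of Theorem 1.1, parts 2 and 3.* The claims for $m=0$ are Lemma 3.1 and Example 3.1, ignoring any variables beyond the third. The upper bound for $m=1$ is Lemma 3.2.

For the lower bound, apply Theorem 4.1 with $C=\lfloor(\log k)^c\rfloor$, where $c$ is small enough that $N\le k$. Extend $v$ to $\{0,\dots,k\}^n$ by projection. Then $\omega(v)=O(N)$, while $\tau_1(v)\ge CN$, since restricting to a sub-box cannot increase $\tau_1$.

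For the continuous example, let $v_r$ and $N_r$ be given by Theorem 4.1 with $C=4^r$, for each large $r$, and normalise so that $v_r(0)=0$. Assign the value $2^{-r}v_r(x)/(2N_r)$ to the point $2^{-r}(\mathbf 1+x/(2N_r))$. The values on the $r$-th grid are $O(2^{-r})$, and its distance from all later grids is at least $2^{-r}/4$. So these data are $O(1)$-Lipschitz and extend to a Lipschitz function on $[0,1]^3$. Restriction to the $r$-th grid gives $\tau_1\ge2^{r-1}$ for every large $r$. Hence $\tau_1=\infty$. ∎

## 5 Conclusion

The decomposition of [9] exists on every finite lattice, but it may have no continuous limit, even for a convex objective. We have shown that two auxiliary variables repair this whenever any number can, at a cost within $O(n^3)$ of an explicit lower bound. In dimension at least three, one auxiliary variable does not suffice.

Our bounds for a single auxiliary variable do not match: the exact power of $\log k$ remains open, and the value of $c$ given by the proof is small. The lower bound also uses three original variables, so we do not know whether one auxiliary variable suffices when $n=2$.

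## References

[1] M. Anthony, E. Boros, Y. Crama and A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming*, 162, 2017.

[2] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175, 2019.

[3] K. Bérczi, B. Gehér, A. Imolay, L. Lovász and T. Schwarcz. Monotonic decompositions of submodular set functions. *SIAM Journal on Discrete Mathematics*, 40:308–335, 2026.

[4] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the American Mathematical Society*, 95, 1985.

[5] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[6] R. Iyer and J. Bilmes. Algorithms for approximate minimization of the difference between submodular functions, with applications. arXiv:1207.0560, 2012.

[7] D. E. Knuth. The asymptotic number of geometries. *Journal of Combinatorial Theory, Series A*, 16, 1974.

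[8] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

[9] C. McMeel and P. Parpas. Majorisation-minimisation algorithms for minimising the difference between lattice submodular functions. arXiv:1905.13492, 2019.

[10] M. Narasimhan and J. Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. In *UAI*, 2005.

[11] G. Orfanides, T. Hoheisel and M. El Halabi. Discrete and continuous difference of submodular minimization. In *ICML*, PMLR 267:47302–47338, 2025.

[12] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*, Chapter VI. Princeton University Press, 1970.

[13] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

[14] G. Wang, L. Wang and J. Yue. Submodular decompositions: a bounded-variation counterexample and an exact planar cut formula. arXiv:2610.40032, 2026.

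[15] S. Živný, D. A. Cohen and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157, 2009.
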